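# On the Exact Noise Tolerance of Unreliable Partial-Label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

*Unreliable partial-label learning* trains a classifier from candidate-label sets that may miss the true label. Lv et al. modeled such data by the *Confusing* and *Destructing* processes, and proved that average partial-label losses are robust under a domination relation. We determine how much noise *any* learner can tolerate under these processes. We assume that every class occurs, and that the unknown candidate generator includes each extra label with probability at most $\eta$.

For the Confusing process with at least twelve classes, the critical noise rate is exactly $1/2$ when $\eta\le1/3$, and
$$\frac{(1-\eta)(5\eta-1)}{6\eta-1-\eta^2}$$
otherwise. An efficient comparison of instances through triples of labels succeeds at every smaller rate. Pairs of labels do not suffice, and every form of averaging stops at the strictly smaller rate $(1-\eta)/(2-\eta)$. We also find the exact rate for stochastic labels and instance-dependent noise. The Destructing process behaves differently: it is learnable exactly when the noise rate is below $1/2$ or $\eta<1/3$, and reweighted averaging is optimal.

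## 1 Introduction

An annotator who cannot name the class of an instance can often shortlist it. *Partial-label learning* (PLL) trains a $k$-class classifier from such shortlists [2, 3]. The *identification-based strategy* tries to locate the true label within each set [4], whereas the *average-based strategy* (ABS) gives all candidates the same weight.

Lv et al. [1] introduced *unreliable* PLL, where the true label may be absent. In their Confusing process, the label is corrupted before the candidates are generated. In their Destructing process, the candidate set may be replaced by its complement. Their Theorem 7 establishes robustness of *average partial-label* (APL) losses for separable classes, provided the true label dominates a size-weighted frequency. For uniformly generated candidates, they reduce this requirement to a condition on the noise rate alone.

Once uniformity is dropped, domination can fail at noise rates of order $1/k$. We ask how much of this loss is due to the APL weights, how much to averaging, and how much is unavoidable.

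**Exact limits** Table 1 gives the answer for the Confusing process. In particular, the tolerance $1/2$ of ordinary noisy-label learning survives arbitrary candidate generation if and only if $\eta\le1/3$.

| $\eta$ | APL losses | Best averaging or fixed loss | Best learner, instance-dependent noise | Best learner |
|---|---|---|---|---|
| $1/3$ | $\le1/34$ | 0.400 | 0.423 | 0.500 |
| $1/2$ | $\le1/51$ | 0.333 | 0.382 | 0.429 |
| $0.7$ | $\le1/70$ | 0.231 | 0.277 | 0.277 |

*Table 1: Critical noise rates for $k=100$. The last three columns are rounded values of exact thresholds.*

**Beyond averaging** The optimal learner exploits the fact that all instances share one candidate generator. A wrong label may explain one instance perfectly. Below the critical rate, it cannot also explain an instance that really has that label.

**Contributions**

- We determine the exact noise tolerance of the Confusing process, of its instance-dependent extension, and of the Destructing process.
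- We give a learner that attains the first two limits. The precision it needs in each estimated probability does not depend on $k$.
- We show that triples of labels are necessary and sufficient to reach the limit of the Confusing process.

**Paper organization** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 describes the methods, Section 5 states the results, and Section 6 concludes. Proofs are in the appendix.

## 2 Related Work

**Practical unreliable PLL** Methods developed after [1] separate reliable from unreliable examples [7], or give some weight to non-candidate labels [8]. We know of no earlier matching upper and lower bounds for the two processes studied here.

**Provable PLL** The parameter $\eta$ is the ambiguity degree of Cour et al. [2]. Without noise, $\eta<1$ suffices for learning deterministic labels [2, 3]. Consistent losses are available for specified generators [5, 6] and for known left-invertible transition matrices [10]. Cid-Sueiro et al. [9] study the set of transition matrices for which a given loss is consistent. Our transition matrix is unknown, and our positive results extend to a region where no fixed loss is consistent.

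**Relevant learning problems** The robustness of symmetric losses comes from noisy-label learning [11]. We borrow the idea of seeking the most representative instances of each label from anchor-point methods [12] and decontamination [13]. Singleton candidate sets would act like the anchor words of topic models [14], but we do not assume that they occur. Our instance-dependent model imposes a bounded-noise condition in the sense of [15].

## 3 Preliminaries

### 3.1 Problem Setup

Let $x\in\mathbb R^d$, and let $s$ be a nonempty proper subset of $[k]$, with $k\ge3$. A *problem* consists of a law $p(x,s)$ and a target $f^*:\mathbb R^d\to[k]$. We always assume that every class occurs:
$$\pi:=\min_c\Pr(f^*(x)=c)>0 .$$

Fix $0<\eta<1$. An *$\eta$-generator* is a family $Q_1,\dots,Q_k$ of laws on candidate sets such that
$$Q_c(c\in s)=1,\qquad Q_c(i\in s)\le\eta\quad(i\ne c).$$
This is the Filtered sampling process of [1] with bounded ambiguity. It includes their Flipping process with flipping probabilities at most $\eta$.

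We consider three families of problems. In each, $Q$ ranges over all $\eta$-generators.

- **Confusing process, $\mathsf{Conf}(\gamma,\eta)$.** Here $p(s|x)=\sum_cT_{f^*(x),c}\,Q_c(s)$, for a stochastic matrix $T$ with all $T_{yy}\ge1-\gamma$.
- **Instance-dependent Confusing process, $\mathsf{Conf}^+(\gamma,\eta)$.** Here $p(s|x)=\sum_ct_c(x)Q_c(s)$, for a probability vector $t(x)$ with $t_{f^*(x)}(x)\ge1-\gamma$. Taking $t(x)$ to be the class posterior covers noise-free PLL with stochastic labels.
- **Destructing process, $\mathsf{Dest}(\gamma,\eta)$.** A set $s\sim Q_{f^*(x)}$ is replaced by its complement with probability $\gamma_s\le\gamma$.

### 3.2 Learnability and Robustness

The learner knows the bounds $\gamma,\eta$ and receives $n$ independent pairs $(x,s)$.

**Definition 1.** A family is *learnable* if some learner satisfies $\Pr(\hat f_n(x)\ne f^*(x))\to0$ on every problem in it.

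**Definition 2.** A fixed loss is *robust* on a family if, for every problem, its population risk over measurable predictors has a minimizer, and every minimizer predicts $f^*$ almost surely.

**Definition 3.** A collection of conditional probabilities *determines the target* on a family if any two problems that share these probabilities and $p(x)$ also share $f^*$ almost surely.

## 4 Methodology

### 4.1 Weighted Average Losses

Let $\ell$ be the zero-one or mean absolute error loss, and consider
$$\tilde\ell_w(f(x),s)=w(|s|)\sum_{i\in s}\ell(f(x),i).$$
Its population minimizers predict the maximizers of
$$d_w(i\mid x)=\mathbb E\big[w(|s|)\mathbf 1\{i\in s\}\mid x\big].$$
The APL loss has $w(m)=1/m$. The domination relation of [1] says that $f^*(x)$ is then the unique maximizer.

### 4.2 Comparing Two Instances

Let $\gamma<1/2$, and put $\theta=\gamma/(1-\gamma)<1$. Define the rescaled measure
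$$P_x=\frac{p(\cdot\mid x)}{1-\gamma}.$$
Under either Confusing process, $P_x$ equals $Q_{f^*(x)}$ plus $\theta$ times a mixture of the $Q_i$.

We abbreviate events by words. Thus $c\bar a\bar b$ means $\{c\in s,\ a\notin s,\ b\notin s\}$, where $a=b$ is allowed.

**Definition 4.** We say that $A$ *beats* $B$ on label $c$ with slack $\xi$ if there are $b\ne c$ and $u\in[0,\theta]$ such that, for every $a\ne c$,
$$A(c\bar a)\ge1-\eta-\xi,\tag{T1}$$
$$B(c\bar b)\le\theta\eta+uA(c\bar a\bar b)+\xi,\tag{T2}$$
$$B(c\bar a\bar b)\le(\theta-u)\eta+uA(c\bar a\bar b)+\xi,\tag{T3}$$
$$B(c\bar b)\le\theta\max\{\eta,\ 1+\theta\eta-A(cb)\}+\xi.\tag{T4}$$

These inequalities test the hypothesis that $A$ comes from class $c$, while $B$ comes from class $b$ and is confused with $c$ at weight $u$. For each $b$, the test intersects $O(k)$ intervals for $u$. It therefore takes $O(k^2)$ operations.

The **comparison classifier** has three steps.

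1. Estimate the $O(k^3)$ functions $p(c\bar a\bar b\mid x)$ and $p(cb\mid x)$ by regression. Divide them by $1-\gamma$ to obtain $\hat P_x$.
2. Draw fresh unlabeled reference instances $x'_1,\dots,x'_N$.
3. At $x$, predict a label $c$ that minimizes the number of $j$ for which $\hat P_{x'_j}$ beats $\hat P_x$ on $c$.

Theorem 6 specifies the slack.

## 5 Theoretical Results

Define
$$\gamma_{\rm avg}=\frac{1-\eta}{2-\eta},\qquad
\gamma_1=\begin{cases}\dfrac12,&\eta\le\dfrac13,\\[2mm]\dfrac{(1-\eta)(5\eta-1)}{6\eta-1-\eta^2},&\eta>\dfrac13,\end{cases}\qquad
\gamma_2=\frac{2}{3+\sqrt{\frac{1+3\eta}{1-\eta}}}.$$
For $\gamma<1/2$, solving for $\theta$ gives the equivalent conditions used in the proofs:
$$\gamma<\gamma_1\iff2-2\sqrt{1-\theta}<\frac{1-\eta}{\eta},\qquad
\gamma<\gamma_2\iff\frac{\theta^2}{1-\theta}<\frac{1-\eta}{\eta}.\tag{1}$$
The rate $\gamma_{\rm avg}$ corresponds to $\theta=1-\eta$, which satisfies both conditions. Hence $\gamma_{\rm avg}<\min\{\gamma_1,\gamma_2\}$.

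### 5.1 Tolerance to the Confusing Process

**Theorem 1.**

1. If $\gamma<\gamma_1$, then $\mathsf{Conf}(\gamma,\eta)$ is learnable for every $k$.
2. If $\gamma\ge\gamma_1$ and $k\ge12$, then it is not learnable. Moreover, for any $\alpha<1$, it contains two problems with the same $p(x,s)$ whose targets differ with probability at least $\alpha$.

The example behind part 2 places three labels at the vertices of a triangle and three instances on its edges. The two orientations of the triangle give different targets and identical data.

The next theorem removes both the separability of the classes and the feature independence of the label noise.

**Theorem 2.** If $\gamma<\min\{\gamma_1,\gamma_2\}$, then $\mathsf{Conf}^+(\gamma,\eta)$ is learnable for every $k$. Otherwise it is not learnable for $k\ge3+3\lceil1/\eta\rceil$.

Numerically, $\gamma_1$ and $\gamma_2$ cross at $\eta\approx0.61$. Above that ambiguity, the added generality costs no tolerance.

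### 5.2 Limits of Averaging

Two elementary facts provide the baseline.

**Proposition 3.**

1. The APL loss is not robust on $\mathsf{Conf}(\gamma,\eta)$ if $\gamma\ge1/(\lfloor\eta(k-2)\rfloor+2)$.
2. The weight $w\equiv1$ is robust on $\mathsf{Conf}^+(\gamma,\eta)$ if $\gamma<\gamma_{\rm avg}$. If $\gamma\ge\gamma_{\rm avg}$, no fixed loss is robust on $\mathsf{Conf}(\gamma,\eta)$, whatever its output space.

This leaves open whether an average loss with corrections estimated across instances could do better. It cannot.

**Theorem 4.**

1. If $\gamma\ge\gamma_{\rm avg}$ and $k\ge3+\lceil1/\eta\rceil$, the probabilities $p(c\in s,\ |s|=m\mid x)$ do not determine the target on $\mathsf{Conf}(\gamma,\eta)$.
2. If $\eta>1/3$ and $k\ge16$, there is a $\gamma<\gamma_1$ for which the probabilities $p(a\in s,\ b\in s\mid x)$, over all $a,b\in[k]$, do not determine the target on $\mathsf{Conf}(\gamma,\eta)$.

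The two problems in part 1 agree on every risk of the form $\mathbb E\sum_{c\in s}L(x,c,|s|)$. No reweighting or correction computed from such risks can separate them. Part 2 shows that the triples in Definition 4 cannot be replaced by pairs.

### 5.3 Tolerance to the Destructing Process

For uniformly generated candidates, [1] gives the sufficient condition $\gamma_s<1/k$.

**Theorem 5.** The family $\mathsf{Dest}(\gamma,\eta)$ is learnable if and only if $\gamma<1/2$ or $\eta<1/3$. More precisely:

1. If $\gamma<1/2$, the weight $w\equiv1$ is robust.
2. If $\eta<1/3$, the signed weight $w(m)=k-2m$ is robust, even for $\gamma=1$.
3. If $\eta\ge1/2$, the APL loss is robust exactly when $\gamma<1/k$.

### 5.4 Estimation Error Bound

Choose $\tilde\gamma>\gamma$ strictly below the critical rate. This rate is $\gamma_1$ for $\mathsf{Conf}$ and $\min\{\gamma_1,\gamma_2\}$ for $\mathsf{Conf}^+$. Set
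$$\tilde\theta=\frac{\tilde\gamma}{1-\tilde\gamma},\qquad \xi=\eta(\tilde\theta-\theta),\qquad \varepsilon=\frac{\eta(\tilde\gamma-\gamma)}4 .$$
Call $x$ *bad* if some probability estimated in step 1 is off by more than $\varepsilon$ at $x$, and *good* otherwise. Let $\beta$ be the probability that $x$ is bad.

**Theorem 6.** Run the comparison classifier with slack $\xi/2$. If $\beta\le\pi/4$, then with probability at least $1-ke^{-N\pi/8}$ over the reference instances,
$$\Pr_x\big(\hat f(x)\ne f^*(x)\big)\le\beta .$$

By Markov's inequality, $\beta$ is at most $\varepsilon^{-2}$ times the total mean squared error of the regressions. Regression rates therefore give classification rates.

**Remarks**

- The assumption $\pi>0$ is needed to pass $\gamma_{\rm avg}$. Without it, the single instance in the proof of Proposition 3(2) defeats every learner. The classifier need not know $\pi$.
- The positive results cover Flipping generators, whereas the lower bounds in Theorems 1 and 2 use general Filtered sampling. Under Flipping, $p(\{c\}|x)=T_{f^*(x),c}Q_c(\{c\})$ identifies the target in $\mathsf{Conf}$ for all $\gamma<1/2$. These singleton probabilities can, however, be exponentially small in $k$.

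## 6 Conclusion

We have determined how far the noise guarantees for the Confusing and Destructing processes can be extended under bounded ambiguity. Against complementation, changing the averaging weights is enough. Against confusion, the optimal learner has to compare instances and use triples of labels. The exact limit for pairs, and the limits for small $k$, remain open.

## Appendix A: Guarantees for the Comparison Classifier

**Lemma 7.** In $\mathsf{Conf}^+(\gamma,\eta)$, if $f^*(x)=c\ne f^*(x')$, then $P_x$ beats $P_{x'}$ on $c$ with slack $0$.

*Proof.* Put $A=P_x$, $B=P_{x'}$ and $b=f^*(x')$. We have $A\ge Q_c$ as measures. We can also write
$$B=Q_b+uQ_c+(\theta-u)\nu,$$
where $u\in[0,\theta]$ and $\nu$ is a mixture of the $Q_i$ with $i\ne c$. In particular, $\nu(c)\le\eta$.

Fix $a\ne c$. Then $A(c\bar a)\ge Q_c(\bar a)\ge1-\eta$, which is (T1). Since $Q_b(\bar b)=0$,
$$B(c\bar a\bar b)\le uQ_c(\bar a\bar b)+(\theta-u)\eta\le uA(c\bar a\bar b)+(\theta-u)\eta,$$
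which is (T3). In the same way,
$$B(c\bar b)\le uQ_c(\bar b)+(\theta-u)\eta.\tag{2}$$
Substituting $Q_c(\bar b)\le Q_c(a)+Q_c(\bar a\bar b)\le\eta+A(c\bar a\bar b)$ into (2) gives (T2).

Finally, $Q_i(cb)\le\eta$ for every $i$, because $i$ differs from at least one of $b,c$. Hence $A(cb)\le Q_c(b)+\theta\eta$, that is, $Q_c(\bar b)\le1+\theta\eta-A(cb)$. Substituting this into (2) gives (T4). ∎

The next inequality is the source of the threshold $\gamma_1$.

**Lemma 8.** Let $0\le t<1$, $u,u'\in[0,t]$ and $I,I'\ge0$. Suppose that
$$1-\eta\le t\eta+\min\{uI,\ u'I'\},\qquad I'\le(t-u)\eta+uI,\qquad I\le(t-u')\eta+u'I'.$$
Then $(1-\eta)/\eta\le2-2\sqrt{1-t}$.

*Proof.* Put $\rho=1-t$, $z=1-I/\eta$ and $z'=1-I'/\eta$, so that $z,z'\le1$. The last two hypotheses become
$$z'\ge\rho+uz,\qquad z\ge\rho+u'z'.$$
They imply $(1-uu')z\ge\rho(1+u')$, so $z>0$. Likewise $z'>0$. Therefore
$$0\le u\le\frac{z'-\rho}{z},\qquad0\le u'\le\frac{z-\rho}{z'}.$$
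For $z\in[\rho,1]$, the AM–GM inequality gives
$$0\le H(z):=\frac{(z-\rho)(1-z)}z=1+\rho-z-\frac\rho z\le(1-\sqrt\rho)^2 .$$
Consequently
$$u(1-z)\cdot u'(1-z')\le H(z)H(z')\le(1-\sqrt\rho)^4 .$$
One of the two factors on the left is thus at most $(1-\sqrt\rho)^2$. The first hypothesis now yields
$$\frac{1-\eta}\eta\le1-\rho+(1-\sqrt\rho)^2=2-2\sqrt\rho.\qquad∎$$

**Lemma 9.** In the setting of Section 5.4, if $f^*(x')=c$, then no $P_x$ beats $P_{x'}$ on $c$ with slack $\xi$.

*Proof.* Suppose that $A=P_x$ beats $B=P_{x'}$ with witnesses $(b,u)$. Note that $\theta\eta+\xi=\tilde\theta\eta$.

*Case 1: $f^*(x)\ne c$.* By Lemma 7, $B$ beats $A$ with slack $0$ and some witnesses $(a,u')$. Apply each test to the witness label of the other, and put $I=A(c\bar a\bar b)$ and $I'=B(c\bar a\bar b)$. Conditions (T1) and (T2) give
$$1-\eta\le B(c\bar b)\le\tilde\theta\eta+uI,\qquad1-\eta\le A(c\bar a)+\xi\le\tilde\theta\eta+u'I'.$$
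The two instances of (T3) give the remaining hypotheses of Lemma 8 with $t=\tilde\theta$. By (1), its conclusion contradicts $\tilde\gamma<\gamma_1$.

*Case 2: $f^*(x)=c$, in $\mathsf{Conf}$.* Here $A=B$. Put $I=I'=A(c\bar b)\ge1-\eta$ and $u'=u$. Conditions (T2) and (T3) with $a=b$ again give the hypotheses of Lemma 8, and the same contradiction follows.

*Case 3: $f^*(x)=c$, in $\mathsf{Conf}^+$.* Let $q=Q_c(\bar b)\ge1-\eta$. Then $B(c\bar b)\ge q$ and $A(cb)\ge1-q$. By (T4),
$$q\le\theta\max\{\eta,q+\theta\eta\}+\xi\le\tilde\theta\max\{\eta,q+\tilde\theta\eta\}.$$
So either $(1-\eta)/\eta\le\tilde\theta\le2-2\sqrt{1-\tilde\theta}$, or $(1-\eta)/\eta\le\tilde\theta^2/(1-\tilde\theta)$. Both contradict (1). ∎

**Proof of Theorem 6.** At good instances, each entry of $\hat P_x$ has error at most $\varepsilon/(1-\gamma)\le\xi/4$. Each test inequality involves at most two entries and is 1-Lipschitz in each. Passing between exact and estimated entries therefore changes the required slack by at most $\xi/2$.

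Let $x$ be good. By Lemma 9, only bad references can beat it on $f^*(x)$. By Lemma 7, every good reference of a class $c\ne f^*(x)$ beats it on $c$. It thus suffices that, for each $c$, the good references of class $c$ outnumber all bad references.

Let $Y_j$ equal $1$ for a good reference of class $c$, $-1$ for a bad reference, and $0$ otherwise. Then
$$\mathbb E\,2^{-Y_j}\le1-\frac{\pi-\beta}2+\beta\le1-\frac\pi8 .$$
Markov's inequality gives $\Pr(\sum_jY_j\le0)\le e^{-N\pi/8}$. A union bound over $c$ completes the proof. ∎

**Learnability in Theorems 1 and 2.** Stone's theorem [16] provides a regression estimator whose expected squared $L^2$ error tends to zero, for every distribution with inputs in $\mathbb R^d$ and bounded responses. Apply it to half the sample, and use the other half as references. Then $\mathbb E\beta\to0$. By Theorem 6, the error is at most $\mathbb E\beta+\Pr(\beta>\pi/4)+ke^{-N\pi/8}$, which tends to zero. ∎

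## Appendix B: Lower Bounds for the Confusing Process

Suppose that two problems share $p(x,s)$ and their targets differ on mass $\alpha>0$. The errors of any learner on the two problems then sum to at least $\alpha$, for every $n$. It suffices to construct such pairs.

All our examples have finitely many instances, which may be given arbitrary positive masses. Any label not otherwise specified generates its own singleton and has one instance without label noise. We write $[S]$ for the point mass at a set $S$.

### B.1 Auxiliary Labels

Let $C$ be a set of *core* labels. Suppose that we are given the following laws on subsets of $C$:

- laws $\mu_c$, for $c\in C$, that include $c$ surely and every other label with probability at most $\eta$;
- laws $\nu_1,\dots,\nu_J$, with $J\ge1$, that include every label with probability at most $\eta$ and may produce $\emptyset$.

Add disjoint pools $O_1,\dots,O_J$, each with $h=\lceil1/\eta\rceil\ge2$ new labels. Let $\tau$ select one uniform label from each pool, independently. Write $\mu\otimes\tau$ for the law of the union of independent draws.

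For $c\in C$, set $Q_c=\mu_c\otimes\tau$. For $o\in O_j$, let $Q_o$ be $\nu_j\otimes\tau$ conditioned on $o\in s$. All resulting sets are nonempty and proper, and $Q$ is an $\eta$-generator on $|C|+Jh$ labels. Furthermore,
$$\frac1h\sum_{o\in O_j}Q_o=\nu_j\otimes\tau .$$

Now let $W$ be $\mu_c$ plus $\theta$ times a mixture of the $\mu$'s and $\nu$'s. Then $P_x=W\otimes\tau$ is admissible for an instance with target $c$. We call $W$ its *core measure*.

Give each pool label one instance without label noise. The law at that instance does not depend on the $\mu$'s. So, for two problems with the same list of $\nu$'s, only the core measures need to be compared.

We write $\nu_S=\eta[S]+(1-\eta)[\emptyset]$.

### B.2 Proof of Theorem 1(2)

The families grow with $\gamma$, so take $\gamma=\gamma_1$.

If $\eta\le1/3$, then $\gamma=1/2$. Use singleton generators, and let classes 1 and 2 each produce $\{1\}$ or $\{2\}$ with equal probability. Exchanging the targets of their two instances leaves the data unchanged.

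If $\eta>1/3$, put
$$u=\frac{1-\eta}{2\eta}\in(0,1),\qquad v=u(1-u).$$
Then $\eta(1+2u)=1$, and equality in the first condition of (1) gives $\theta=2u-u^2=u+v$.

Take $C=\mathbb Z_3$ and the auxiliary laws $\nu_{\{0\}},\nu_{\{1\}},\nu_{\{2\}}$. This uses $3+3h\le12$ labels. The core generators of the two problems are
$$\mu_y=\eta[\{y,y+1\}]+\eta u[\{y\}]+\eta u[\{y-1,y\}],$$
$$\mu'_y=\eta[\{y-1,y\}]+\eta u[\{y\}]+\eta u[\{y,y+1\}].$$

Instance $x_y$ has target $y$ in the first problem and target $y+1$ in the second. Its respective core measures are
$$\mu_y+u\mu_{y+1}+v\nu_{\{y+1\}}\qquad\text{and}\qquad\mu'_{y+1}+u\mu'_y+v\nu_{\{y\}} .$$
Since $u^2+v=u$, both measures equal
$$\eta u\Big([\{y\}]+[\{y+1\}]+[\{y-1,y\}]+[\{y+1,y+2\}]\Big)+\eta(1+u^2)[\{y,y+1\}]+v(1-\eta)[\emptyset].$$
Every class occurs in both problems, and the targets disagree at $x_0,x_1,x_2$. Give these three instances total mass at least $\alpha$. ∎

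### B.3 Proof of the Lower Bound in Theorem 2

The case $\gamma\ge\gamma_1$ follows from B.2, which uses at most $3+3h$ labels. It remains to treat $\gamma=\gamma_2$, where $\theta^2\eta=(1-\theta)(1-\eta)$.

Put $q=1-\eta$ and $q'=q+\theta\eta\le1$. The preceding identity says that $\theta q'=q$. Take $C=\{0,1\}$ and the auxiliary laws $\nu_{\{0\}},\nu_{\{1\}},\nu_{\{0,1\}}$. Define
$$\lambda_c(r)=r[\{c\}]+(1-r)[\{0,1\}].$$
The first problem has core generators $\lambda_0(q),\lambda_1(q')$, and the second has $\lambda_0(q'),\lambda_1(q)$. Comparing masses shows that
$$\lambda_0(q)+\theta\lambda_1(q')=\lambda_1(q)+\theta\lambda_0(q'),$$
$$\lambda_c(q)+\theta\nu_{\{c\}}=\lambda_c(q')+\theta\nu_{\{0,1\}}\qquad(c=0,1).$$
The first identity defines an instance with target 0 in one problem and target 1 in the other. The second defines an instance with target $c$ in both, so every class occurs. ∎

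### B.4 Proof of Proposition 3

(1) Put $m=\lfloor\eta(k-2)\rfloor$. Let $Q_1$ output label 1 together with $m$ distinct uniformly chosen labels from $\{3,\dots,k\}$, and let $Q_2=[\{2\}]$. Take $T_{11}=1-\gamma$ and $T_{12}=\gamma$. On class 1, the APL scores of labels 1 and 2 are $(1-\gamma)/(m+1)$ and $\gamma$. The first is no larger than the second when $\gamma\ge1/(m+2)$.

(2) The target is a candidate with probability at least $1-\gamma$. Any other label is a candidate with probability at most $\gamma+(1-\gamma)\eta$, which is smaller when $\gamma<\gamma_{\rm avg}$.

At $\gamma=\gamma_{\rm avg}$ we have $\theta=1-\eta$. Take $Q_1=\eta[\{1,2\}]+(1-\eta)[\{1\}]$ and $Q_2=[\{2\}]$. An instance with target 1 may have $P_x=Q_1+\theta Q_2$, which is invariant under exchanging labels 1 and 2. The exchanged problem has target 2 at this instance. Any fixed loss has the same conditional minimizers there in both problems, so it fails on one of them. ∎

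### B.5 Proof of Theorem 4

(1) Take $\theta=1-\eta$, core labels $\mathbb Z_3$, and $\lceil1/\eta\rceil$ filler labels. Let $Q_y$ output $\{y,y+1\}$ with probability $\eta$, and otherwise $y$ together with one uniform filler. Define $Q'_y$ in the same way, with $y-1$ in place of $y+1$.

Give $x_y$ the measure $Q_y+\theta Q_{y+1}$ and target $y$ in the first problem. Give it $Q'_{y+1}+\theta Q'_y$ and target $y+1$ in the second. All these sets have size two. In both problems, the inclusion masses of $y,y+1,y+2$ are $1,1,\theta\eta$. The filler masses also agree.

(2) Let $u=(1-\eta)/(2\eta)$ as in B.2. For small $e>0$, put
$$r=u(\eta-e),\qquad v=u(1-u)-\frac{u^2e}{\eta},\qquad\theta=u+v .$$
Since $\theta<2u-u^2$, the corresponding $\gamma$ is below $\gamma_1$.

On $C=\mathbb Z_4$, define
$$\mu_0=\eta[\{0,1\}]+e[\{0,2,3\}]+(r-e)[\{0,3\}]+(1-\eta-r)[\{0\}].$$
Let $\mu_y$ and $\mu'_y$ be its images under $i\mapsto y+i$ and $i\mapsto y-i$. For $j\in\mathbb Z_4$, define $\nu_j$ by
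$$v\nu_j=\big(v\eta-(1-u)e\big)[\{j\}]+(1-u)e[\{j,j+2\}]+ue[\{j+2\}]+\big(v(1-\eta)-ue\big)[\emptyset].$$
For sufficiently small $e$, these laws meet the requirements of B.1. They use $4+4h\le16$ labels.

Give $x_y$ target $y$ in the first problem and $y+1$ in the second, with core measures
$$W_y=\mu_y+u\mu_{y+1}+v\nu_{y+1},\qquad W'_y=\mu'_{y+1}+u\mu'_y+v\nu_y .$$
The measure $W'_0$ is the image of $W_0$ under the reflection $0\leftrightarrow1$, $2\leftrightarrow3$. Using $\eta(1+2u)=1$, the inclusion masses of $W_0$ are
$$W_0(0)=1+ur=\eta+u+v\eta=W_0(1),\qquad W_0(2)=W_0(3)=u\eta+e,$$
$$W_0(03)=W_0(12)=u\eta,\qquad W_0(02)=W_0(13)=e .$$
The reflection fixes the remaining pairs $\{0,1\}$ and $\{2,3\}$. Hence $W_0$ and $W'_0$ agree on all single labels and pairs. By translation, so do $W_y$ and $W'_y$. Pool labels are independent of the core and have the same law in both problems, so probabilities involving them agree as well. ∎

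## Appendix C: Proof of Theorem 5

For $y=f^*(x)$ and $j\ne y$,
$$d_w(y|x)-d_w(j|x)=\mathbb E_{s\sim Q_y}\Big[\mathbf 1\{j\notin s\}\big((1-\gamma_s)w(|s|)-\gamma_sw(k-|s|)\big)\Big].\tag{3}$$

For $w\equiv1$ and $\gamma<1/2$, this is at least $(1-\eta)(1-2\gamma)>0$.

For $w(m)=k-2m$, we have $w(k-m)=-w(m)$, so $\gamma_s$ cancels. When $y\in s$ and $j\notin s$,
$$k-2|s|=\sum_{i\ne y,j}\big(1-2\cdot\mathbf 1\{i\in s\}\big).$$
Thus (3) equals $\sum_{i\ne y,j}\big(Q_y(\bar j)-2Q_y(i\bar j)\big)$, which is at least $(k-2)(1-3\eta)$. This proves parts 1 and 2. In both cases, estimating $d_w$ by Stone's theorem gives learnability.

For $w(m)=1/m$, the expression $(1-\gamma_s)w(|s|)-\gamma_sw(k-|s|)$ is at least $(1-\gamma)/(k-1)-\gamma$. This is positive when $\gamma<1/k$. If $\eta\ge1/2$, let $Q_y$ be uniform on $\{y,j\}$ and $[k]\setminus\{j\}$, with $\gamma_s\equiv\gamma$. Then (3) is half of that lower bound, so it is nonpositive for $\gamma\ge1/k$. This proves part 3.

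Finally, let $\gamma\ge1/2$ and $\eta\ge1/3$. Put $D=\{3,\dots,k\}$ and $\gamma_s\equiv1/2$. For $c=1,2$, let $Q_c$ be uniform on $\{c\}$, $\{1,2\}$ and $\{c\}\cup D$. Both classes then produce the uniform law on
$$\{1\},\quad\{2\},\quad\{1,2\},\quad D,\quad\{1\}\cup D,\quad\{2\}\cup D .$$
Use singleton generators for the other classes, and one instance per class. Exchanging targets 1 and 2 leaves $p(x,s)$ unchanged, so the family is not learnable. ∎
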